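# MASS PRODUCTION OF BILINEAR MAPS WITH APPLICATIONS TO LOCAL SENSITIVITY OF DECISION TREE ENSEMBLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sensitivity monitor asks the same question about one decision tree ensemble at many inputs. We study how much work these inputs can share. For trees of depth three, this leads to a classical problem: evaluating one bilinear map $T:K^m\times K^m\to K^m$ at $N$ unrelated points. Almost every such map has rank at least $m^2/3$, so Strassen's direct sum conjecture predicts at least $Nm^2/3$ multiplications. The conjecture has a counterexample, due to Shitov. We prove that it fails for almost every map, and by a polynomial factor. For every $T$, the rank of $N$ copies is $O(N^{0.82}m^2)$ when $N\le m^{0.32}$, and $O(N^{1/2+\eta}m^2)$ for any fixed $\eta>0$ when $N\le\log_2m$. For some maps, two copies cost at most $\sqrt2+\eta$ times as much as one. The saving persists when all arithmetic operations are counted: any cubic polynomial in $m$ variables can be evaluated at polynomially many points with $O(m^{1.95})$ operations per point. We obtain a polynomial improvement in every odd degree above one, and apply it to contrastive explanations and to monitoring.

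## 1 INTRODUCTION

A decision tree ensemble (DTE) is *locally sensitive* at an input if changing a prescribed set of features can change its prediction. Anonymous (2027) introduces this problem, proves it W[1]-hard, and applies it to contrastive explanations and runtime monitoring. In both applications the model stays fixed while the inputs vary, and each input is solved from scratch. It is natural to ask for the cost per input when many inputs are processed together.

Consider an ensemble of depth three with $m$ distinct guards. Its score is a cubic polynomial in the guard bits, with up to $\Theta(m^3)$ coefficients. All single-feature sensitivities can be read from the value and gradient of this polynomial. On a large batch, fast rectangular matrix multiplication applies any fixed linear map in nearly linear time per input. What remains is the number of products of two input-dependent quantities, which is measured by tensor rank. This gives about $m^2$ operations per input.

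For a single input, the rank is almost always of order $m^2$. An improvement therefore requires unrelated inputs to share their multiplications. The direct sum conjecture of Strassen (1973) says that they never can. Shitov (2019) refuted it by proving that some pair of tensors has a strictly subadditive rank. That leaves open whether rank is additive for typical tensors, or additive up to a constant factor. We show that it is neither. Our contributions are:

- For every bilinear map $K^m\times K^m\to K^m$, about $m^{0.32}$ copies have rank $O(m^{1.9424})$ per copy. Up to $\log_2m$ copies, the cost grows essentially as the square root of their number (Theorem 5).
- Rank is far from additive for almost every map, and so is the Waring rank of cubic forms. Doubling a map can multiply its rank by as little as $\sqrt2+\eta$ (Corollary 6).
- For odd $h\ge3$, a polynomial of degree $h$ can be evaluated with $O(m^{(h+1)/2-0.05})$ operations per point. For large odd $h$ the bound is $O(m^{h/2+\eta})$ (Theorem 7).
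- These bounds carry over to single-feature contrastive explanations and to monitoring a fixed feature set (Section 6).

**Related Work.** Rank is additive for certain small formats (Ja'Ja' & Takche, 1986), and Waring rank is additive for sums of coprime monomials (Carlini et al., 2012). Schönhage (1981) showed that border rank is not additive. We know of no earlier family for which $N\operatorname{rk}(T)/\operatorname{rk}(T^{\oplus N})$ is unbounded. Savings for arbitrary tensors are known under tensor powers (Strassen, 1988), but a tensor power is a different problem from a batch of independent evaluations. Uhlig (1974) proved a mass production theorem for Boolean circuits.

Matrix multiplication is a standard tool for multipoint evaluation (Nüsken & Ziegler, 2004). In degree $h$ it gives exponent $\lceil h/2\rceil$ per point, and Austrin et al. (2022) prove a matching lower bound for the transposed problem in the tensor network model. The method of Kedlaya & Umans (2011) is exponential in the number of variables, so it does not help here.

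Our approach splits a computation into two parts that are multiplied out in different orders. It was suggested by the algorithm of Alman & Vassilevska Williams (2026) for selected entries of thin matrix products, by the recent hyperclique algorithms (Alman et al., 2026; Chan et al., 2026; Fischer, 2026), and by the sum-of-squares formulas of Hrubeš (2024). Cancelling cross terms through commutation relations, as in Lemma 3, follows Hrubeš. Adding multiplicities at two points of a line, as in Lemma 4, comes from the private information retrieval scheme of Woodruff & Yekhanin (2007). We claim no novelty for these mechanisms. The results on direct sums and batched evaluation are, to our knowledge, new.

## 2 PRELIMINARIES

Throughout, $K$ is a field. Implied constants may depend on $K$, on the degree $h$ and on an accuracy parameter $\eta>0$.

**Decision Tree Ensemble.** A DTE $\mathcal E$ on $\mathbb R^d$ is a collection of binary trees. Internal nodes test *guards* of the form $f<\tau$, and leaves carry numbers. The score $\mathcal E^{\mathsf{raw}}(x)$ is the sum of the leaves reached by $x$, and the class of $x$ is determined by whether this sum is nonnegative.

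The ensemble is *locally $(g,\mathcal S,\varepsilon)$-sensitive* at $v$ if moving only the features in $\mathcal S$, each by at most $\varepsilon$, can take it from one class to the other with confidence gap $g$ (Anonymous, 2027). We take $g$ to be given by the two corresponding thresholds on the score. The guards divide each feature into intervals. A *region* for $\mathcal S$ is a choice of one interval for each feature in $\mathcal S$.

**Example 1.** Let $b_1,b_2,b_3$ be the bits of the guards $f_1<1$, $f_2<2$ and $f_3<5$. A leaf of value $7$, reached by the outcomes true, false, true, contributes $7b_1(1-b_2)b_3$ to the score.

**Bilinear Map.** A bilinear map $T:K^b\times K^b\to K^m$ is given by $b\times b$ matrices $M_1,\dots,M_m$:
$$T(x,y)=(x^\top M_1y,\dots,x^\top M_my).$$
Its *rank* $\operatorname{rk}(T)$ is the least number of products $\ell(x)\ell'(y)$ of linear forms whose span contains every output. The *direct sum* $T^{\oplus N}$ takes $N$ independent pairs $(x_\alpha,y_\alpha)$ and returns all the values $T(x_\alpha,y_\alpha)$.

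We always assume $b\ge m\ge2$. Clearly $\operatorname{rk}(T)\le bm$. A decomposition with $r$ products has $r(2b+m)\le3br$ parameters, while $T$ has $b^2m$ coefficients. Hence
$$\operatorname{rk}(T)\ge bm/3\quad\text{for almost every }T.\tag{1}$$
Over an infinite field, "almost every" means outside a proper algebraic subset. Over a finite field, it means all but a fraction $|K|^{-b}$.

**Rectangular Matrix Multiplication.** Write $\langle p,q,r\rangle$ for the product of a $p\times q$ matrix with a $q\times r$ matrix. Its rank is unchanged by permuting $p,q,r$. We use two published bounds.

**Lemma 1.** Let $\eta>0$.

(a) (Coppersmith, 1982; with the constant of Vassilevska Williams et al., 2024.) If $N\le n^{0.32}$, then $\operatorname{rk}\langle n,N,n\rangle=O(n^{2+\eta})$.

(b) (Lotti & Romani, 1983.) There is an integer $\kappa$ such that $\langle n,n,n^\kappa\rangle$ has rank $O(n^{\kappa+1+\eta})$ and can be computed with that many arithmetic operations.

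Apply (a) with $n=\lceil N^{1/0.32}\rceil$ and a smaller $\eta$, and cut a $b\times p$ matrix into $n\times n$ blocks. This gives
$$\operatorname{rk}\langle N,b,p\rangle=O(N^\eta\,bp)\qquad\text{whenever }b,p\ge N^{1/0.32}.\tag{2}$$
Thus multiplying a large matrix by $N$ vectors takes hardly more products than multiplying it by one.

## 3 DIAGONAL CHECKS

Consider all $N^2$ values $T(x_\alpha,y_\beta)$, of which we want those with $\alpha=\beta$. By (2), it is cheap to take the same linear measurement of every row of this array, or of every column. We therefore look for a few row and column measurements that determine the diagonal.

**Definition 1 (Diagonal check).** An *$(N,a,c)$-check* consists of matrices $P_1,\dots,P_N,Q_1,\dots,Q_N\in K^{c\times a}$ with the following property. Whenever vectors $w_{\alpha\beta}\in K^a$ satisfy
$$\sum_\beta P_\beta w_{\alpha\beta}=0\ \text{ for all }\alpha,\qquad\sum_\alpha Q_\alpha w_{\alpha\beta}=0\ \text{ for all }\beta,\tag{3}$$
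we have $w_{\gamma\gamma}=0$ for all $\gamma$.

**Example 2.** Take $c=Na$, let $P_\beta$ place its argument in the $\beta$-th of $N$ blocks, and let $Q_\alpha=0$. Then (3) forces the whole array to vanish. A useful check must have $c/a$ much smaller than $N$.

**Lemma 2.** If an $(N,a,c)$-check exists, then every bilinear map $T:K^b\times K^b\to K^m$ satisfies
$$\operatorname{rk}(T^{\oplus N})\le2\operatorname{rk}\langle N,\ b,\ c\lceil m/a\rceil\rangle.$$

*Proof.* Divide the outputs into $\lceil m/a\rceil$ groups of size $a$, padding with zero matrices. For a group with matrices $M_1,\dots,M_a$, put $w_{\alpha\beta}=(x_\alpha^\top M_ly_\beta)_{l\le a}$. For $1\le\rho\le c$, define vectors in $K^b$ by
$$\hat y_\rho=\sum_{\beta,l}P_\beta[\rho,l]\,M_ly_\beta,\qquad\hat x_\rho=\sum_{\alpha,l}Q_\alpha[\rho,l]\,M_l^\top x_\alpha.$$
Their entries are linear forms in the $y$'s and the $x$'s, respectively. The $\rho$-th entries of the two sums in (3) are $x_\alpha^\top\hat y_\rho$ and $\hat x_\rho^\top y_\beta$.

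The numbers $x_\alpha^\top\hat y_\rho$, over all groups, are the entries of one product $\langle N,b,c\lceil m/a\rceil\rangle$. The numbers $\hat x_\rho^\top y_\beta$ are the entries of one product of the transposed shape.

By Definition 1, the kernel of the linear map sending $w$ to the sums in (3) lies in the kernel of $w\mapsto(w_{\gamma\gamma})_\gamma$. So the diagonal is a fixed linear function of those sums. The diagonals of the groups together form the output of $T^{\oplus N}$. □

We give two constructions. The first has $c/a=\sqrt N$, but needs $a$ exponential in $N$.

**Lemma 3.** For $N=q^2$, there is an $(N,\,2^N,\,q2^N)$-check over every field.

*Proof.* Arrange the $N$ indices in a $q\times q$ grid. Identify $K^a$ with $(K^2)^{\otimes N}$, with one factor for each index. Let $X_\alpha$ and $Z_\alpha$ act on factor $\alpha$ as
$$\begin{pmatrix}0&1\\0&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\1&0\end{pmatrix},$$
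and as the identity on the other factors. If $\alpha\ne\beta$, then $Z_\alpha$ and $X_\beta$ commute. The operator $Z_\gamma X_\gamma-X_\gamma Z_\gamma$ acts on factor $\gamma$ as $\operatorname{diag}(-1,1)$, so it is invertible.

Each $P_\beta$ and each $Q_\alpha$ is a stack of $q$ square blocks, only one of which is nonzero. In $P_\beta$, put $X_\beta$ in the block numbered by the grid column of $\beta$. In $Q_\alpha$, put $Z_\alpha$ in the block numbered by the grid row of $\alpha$.

Fix an index $\gamma$, with grid row $I$ and grid column $J$. Equations (3) include
$$\sum_{\beta\in J}X_\beta w_{\alpha\beta}=0\ \text{ for all }\alpha,\qquad\sum_{\alpha\in I}Z_\alpha w_{\alpha\beta}=0\ \text{ for all }\beta.$$
Apply $Z_\alpha$ to the first equation and sum over $\alpha\in I$. Apply $X_\beta$ to the second and sum over $\beta\in J$. Subtracting gives
$$0=\sum_{\alpha\in I,\ \beta\in J}(Z_\alpha X_\beta-X_\beta Z_\alpha)w_{\alpha\beta}=(Z_\gamma X_\gamma-X_\gamma Z_\gamma)w_{\gamma\gamma},$$
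because $I\cap J=\{\gamma\}$. Hence $w_{\gamma\gamma}=0$. □

The second construction allows $a$ and $N$ to be polynomially related.

**Lemma 4.** Let $n,\Delta,s,t$ be positive integers with $s\le t$ and $|K|>\Delta$. Put $D(j)=\binom{n+j}{n}$. There is an $(N,a,c)$-check with
$$N=D(\Delta),\qquad a=D(s+t),\qquad c=\max\bigl\{(s+1)D(s)D(\Delta+t),\ D(t)D(\Delta)\bigr\}.$$

*Proof.* The polynomials of degree at most $\Delta$ in $n$ variables form a space of dimension $N$. Evaluation on a grid of side $\Delta+1$ is injective on this space. So there is a set $\Omega\subseteq K^n$ of $N$ points on which evaluation is bijective. We use $\Omega$ as the index set. Let $L_\beta$ be the polynomial of degree at most $\Delta$ that is $1$ at $\beta$ and $0$ on the rest of $\Omega$.

Identify $K^a$ with the polynomials of degree at most $s+t$ in $n$ variables. Given an array $w$, define
$$F_\alpha(y,z)=\sum_{\beta\in\Omega}L_\beta(y)\,w_{\alpha\beta}(z).$$
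Here $y$ and $z$, and $\xi$ below, are $n$-tuples of indeterminates. We impose two families of linear conditions:

(P) For each $\alpha$, the polynomial $F_\alpha(y,y+\xi)$ has no monomial of degree at most $s$ in $\xi$.

(Q) For each $\beta$, none of the $N$ polynomials $w_{\alpha\beta}(\alpha+\xi)$ has a monomial of degree at most $t$.

The conditions (P) concern one row of the array, with coefficients independent of $\alpha$. The conditions (Q) concern one column, with coefficients independent of $\beta$. They therefore have the form (3).

*Number of conditions.* Each column has $D(t)D(\Delta)$ conditions. Since $F_\alpha$ has total degree at most $\Delta+s+t$, the number for each row is at most
$$\sum_{j=0}^sD(j)\,D(\Delta+s+t-j).$$
The ratio $D(j+1)/D(j)=(n+j+1)/(j+1)$ decreases with $j$, and $s\le\Delta+t$. So the largest summand is the last one, $D(s)D(\Delta+t)$. Pad both families with zero conditions to reach $c$.

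*The diagonal vanishes.* Assume (P) and (Q), fix $\alpha\in\Omega$, and consider
$$G=F_\alpha(\alpha+\sigma\xi,\ \alpha+\tau\xi)\in K[\xi,\sigma,\tau],$$
where $\sigma,\tau$ are scalar indeterminates. By (Q), $\tau^{t+1}$ divides $G$. The two arguments of $F_\alpha$ differ by $(\tau-\sigma)\xi$, so by (P), $(\tau-\sigma)^{s+1}$ divides $G$. These two divisors are coprime in a unique factorization domain, so their product divides $G$.

Setting $\sigma=0$ shows that $\tau^{s+t+2}$ divides
$$F_\alpha(\alpha,\alpha+\tau\xi)=w_{\alpha\alpha}(\alpha+\tau\xi).$$
This polynomial has degree at most $s+t$ in $\tau$, so it is zero. Setting $\tau=1$ gives $w_{\alpha\alpha}=0$. □

## 4 THE RANK OF MANY COPIES

We now combine the checks with rectangular matrix multiplication.

**Theorem 5.** Let $K$ be any field, let $\eta>0$, and let $T:K^b\times K^b\to K^m$ be any bilinear map with $b\ge m\ge2$.

(i) If $N\le\log_2m$, then $\operatorname{rk}(T^{\oplus N})=O(N^{1/2+\eta}\,bm)$.

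(ii) If $N\le m^{0.32}$, then $\operatorname{rk}(T^{\oplus N})=O(N^{0.82}\,bm)$.

(iii) There is a constant $C=C(K,\eta)$ such that, if $b\ge m^C$, then $\operatorname{rk}(T^{\oplus N})=O(N\,b\,m^{1/2+\eta})$ for some $N\le m^C$.

*Proof.* In (i) and (ii) we may assume that $N$ is large, since $\operatorname{rk}(T^{\oplus N})\le Nbm$.

(i) Put $q=\lfloor\sqrt N\rfloor$. Four batches of $q^2$ copies cover all $N$ copies. Lemma 3 gives a check with $a=2^{q^2}\le m$ and $c=qa$. Thus $c\lceil m/a\rceil\le2qm$. For large $N$ we have $m\ge2^N\ge N^{1/0.32}$. By Lemma 2 and (2), each batch has rank at most
$$2\operatorname{rk}\langle q^2,b,2qm\rangle=O(N^\eta\,q\,bm).$$

(ii) Let $k$ be the largest integer with $N_0:=\binom{6k}{3k}\le N$. Then $N\le64N_0$, so it suffices to treat $N_0$ copies. Suppose first that $|K|>3k$. Apply Lemma 4 with $n=\Delta=3k$, $s=k$ and $t=2k$. The check has $N_0$ indices and $a=N_0\le m$.

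We use the standard estimates $\binom{(p+q)k}{pk}\le\bigl((p+q)^{p+q}/(p^pq^q)\bigr)^k$ and $N_0\ge64^k/(6k+1)$. The two candidates for $c/a$ satisfy
$$\binom{5k}{2k}\le\Bigl(\frac{3125}{108}\Bigr)^k,\qquad(k+1)\frac{\binom{4k}{k}\binom{8k}{3k}}{\binom{6k}{3k}}\le(k+1)(6k+1)\Bigl(\frac{2^{26}}{3^6\,5^5}\Bigr)^k.$$
Both bases are below $29.5$, while $64^{0.818}>30$. Hence $1\le c/a=O(N_0^{0.818})$. The integer $p=c\lceil m/a\rceil$ satisfies $m\le p\le2mc/a$, and $m\ge N_0^{1/0.32}$. Lemma 2 and (2), with $\eta=0.001$, give rank $O(N_0^{0.819}\,bm)$.

If $|K|\le3k$, work in an extension field of degree $e=O(\log k)$. A linear form over the extension consists of $e$ linear forms over $K$, so each product is simulated by $e^2$ products over $K$. The factor $e^2$ is $O(N^{0.001})$.

(iii) Apply Lemma 4 with $s=t$ and with $n=\Delta$ much larger than $s$. Then $c/N$ is close to $\sqrt a$, and Lemma 1(b) bounds the resulting matrix product. The calculation is in Appendix A. □

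For a complex cubic form $F$, let $\operatorname{wr}(F)$ be its *Waring rank*, the least number of cubes of linear forms that sum to $F$. Write $F^{\oplus N}$ for the sum of $N$ copies of $F$ in disjoint variables.

**Corollary 6.**

(a) For almost every $T:K^m\times K^m\to K^m$ and $N=\lfloor m^{0.32}\rfloor$,
$$\operatorname{rk}(T^{\oplus N})=O(m^{-0.0576})\cdot N\operatorname{rk}(T).$$

(b) The same bound holds for the Waring rank of almost every complex cubic form in $m$ variables.

(c) For every field and every $\eta>0$, there is a nonzero bilinear map $S$ with $\operatorname{rk}(S\oplus S)\le(\sqrt2+\eta)\operatorname{rk}(S)$.

*Proof.* (a) Combine Theorem 5(ii) with (1), noting that $0.18\cdot0.32=0.0576$.

(b) Write $F(u)=\sum_lu_l\,u^\top M_lu$, and let $T$ be the map given by the $M_l$. Then $F^{\oplus N}$ is a sum of $\operatorname{rk}(T^{\oplus N})$ products of three linear forms. The identity
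$$24xyz=(x+y+z)^3+(x-y-z)^3+(y-x-z)^3+(z-x-y)^3$$
gives $\operatorname{wr}(F^{\oplus N})\le4\operatorname{rk}(T^{\oplus N})$. Counting parameters gives $\operatorname{wr}(F)\ge\binom{m+2}{3}/m\ge m^2/6$ for almost every $F$. Now apply Theorem 5(ii).

(c) Take $N=2^J$ and $b=m=2^N$, and choose $T$ satisfying (1). Put $r_j=\operatorname{rk}(T^{\oplus2^j})$. For any $\eta'>0$, Theorem 5(i) gives $r_J/r_0\le A\,2^{J(1/2+\eta')}$, where $A$ does not depend on $J$. Hence some $j<J$ satisfies
$$r_{j+1}/r_j\le A^{1/J}\,2^{1/2+\eta'}.$$
Choose $\eta'$ small, then $J$ large, and take $S=T^{\oplus2^j}$. □

## 5 ALGORITHMS FOR BATCHED EVALUATION

Rank ignores the cost of linear maps. In this section we show that on a larger batch they add only an arbitrarily small amount to the exponent.

**Theorem 7.** There are constants $e(h)$, for odd $h\ge3$, with
$$e(h)\le\frac{h+1}{2}-0.05\qquad\text{and}\qquad e(h)-\frac h2\to0\ \text{ as }h\to\infty,$$
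for which the following holds. Given a polynomial $F$ of degree at most $h$ in $m$ variables, one can construct, with $m^{O(1)}$ operations, an arithmetic circuit that evaluates $F$ and $\nabla F$ at any $L$ points. Here $L=m^{O(1)}$ depends only on $m$ and $h$, and the circuit has $O(L\,m^{e(h)})$ gates. This holds over $\mathbb Q$, and uniformly over all prime fields $\mathbb F_p$ with $p\ge m+p_0$, where $p_0$ depends only on $h$.

*Proof.* Add a variable fixed to $1$, so that $F$ is homogeneous of degree $h$. Put $b=m^{(h-1)/2}$ and $x(u)=u^{\otimes(h-1)/2}\in K^b$. Then
$$F(u)=\sum_{l=1}^mu_l\,x(u)^\top M_l\,x(u)$$
for suitable matrices $M_l$. Let $T$ be the corresponding bilinear map. Forming $x(u)$ and the final sum takes $O(b)$ operations per point.

Theorem 5 gives $N=m^{O(1)}$ and a decomposition of $T^{\oplus N}$ with at most $r$ products, where $Nb\le r=O(Nb\,m^\theta)$. By part (ii), we may always take $\theta=0.9424$. By part (iii), we may take $\theta=1/2+\eta$ once $h$ is large enough in terms of $\eta$.

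The decomposition evaluates a batch of $N$ points by applying two fixed linear maps, multiplying the results entrywise, and applying a third fixed linear map. Pad all three matrices to size $r\times r$.

Fix $\eta'>0$ and take $\kappa$ from Lemma 1(b). Process $r^\kappa$ batches together, so that $L=Nr^\kappa$. Each linear stage becomes one product $\langle r,r,r^\kappa\rangle$. The total cost is $O(r^{\kappa+1+\eta'})$, which per point is
$$O(r^{1+\eta'}/N)=O(b\,m^\theta r^{\eta'}).$$
Since $r=m^{O(1)}$, a small enough $\eta'$ gives both claims about $e(h)$.

The gradients at the $L$ points are the partial derivatives of $\sum_{j\le L}F(u^{(j)})$. By the theorem of Baur & Strassen (1983), all partial derivatives of a circuit's output can be computed with a constant-factor increase in size.

It remains to construct the circuit. For fixed accuracy parameters, each bound in Lemma 1 comes from applying one finite bilinear algorithm recursively. Choose these algorithms over $\mathbb Q$. They reduce modulo every prime above some constant. The checks of Lemma 4 have size $m^{O(1)}$ and need only $O(\log m)$ distinct field elements. They, and the recovery map of Lemma 2, are found by Gaussian elimination in the working field. □

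## 6 TWO APPLICATIONS TO LOCAL SENSITIVITY

We return to ensembles. Let $\mathcal E$ have $m$ distinct guards and integer leaves, and let $U$ be a known bound on $|\mathcal E^{\mathsf{raw}}|$. We count guard comparisons and operations on words of $O(\log(mU))$ bits. *Amortized* time means time per input, after polynomial preprocessing, when inputs are processed in blocks of polynomial size. In this section "polynomial" refers to the size of $\mathcal E$ and to $U$.

Suppose the trees have depth at most $h$. Expand each leaf as in Example 1, and simplify using
$$[f<\tau]\,[f<\tau']=[f<\min(\tau,\tau')].$$
This expresses the score as a polynomial $F$ of degree at most $h$ in the guard bits. Each monomial of $F$ contains at most one guard of each feature.

**Contrastive Explanations.** A feature $f$ is a contrastive explanation of size one at $v$ if changing $f$ alone can change the class. This case is common in practice: the minimum explanations reported by Anonymous (2027) have average size $1.13$.

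**Corollary 8.** Let $\mathcal E$ have depth at most $h$, for a fixed odd $h\ge3$. In amortized time $O(m^{e(h)})$, one can decide local $(g,\{f\},\varepsilon)$-sensitivity for all features $f$ used by $\mathcal E$, and list all contrastive explanations of size one. For depth three, the time is $O(m^{1.95})$, whatever the number of trees.

*Proof.* Compute $F$ and $\nabla F$ at the guard bits of each input $v$ by Theorem 7, modulo a suitable prime $p>2U$. With the other features fixed, $F$ is an affine function of the guards of $f$. Moving $f$ upward across the threshold of guard $j$ therefore changes the score by $-\partial_jF$, and moving downward changes it by $+\partial_jF$.

A sweep through the sorted thresholds gives the score on every interval of every feature, in $O(m)$ further operations. The residues determine the scores because $p>2U$. Both answers can be read from these scores. □

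**Monitoring.** We next fix a set $\mathcal S$ of $k$ features, each with at most $B$ intervals. Enumeration visits up to $B^k$ regions for every input.

**Corollary 9.** Let $\mathcal E$ have depth at most two, and let $k\ge3$ be fixed and odd. Local $(g,\mathcal S,\varepsilon)$-sensitivity can be decided in amortized time
$$O\bigl(U\,B^{e(k)}+(m+U)^{1+\eta}\bigr).$$

*Proof.* Let $E_v(x)$ be the score when the features in $\mathcal S$ lie in region $x$ and the others agree with $v$. Fix a reference region $o$. For an interval $i$ of a feature $f\in\mathcal S$, let $\delta_{v,f}(i)$ be the change in $E_v$ when only feature $f$ of $o$ is moved to $i$. Since $F$ has degree at most two,
$$E_v(x)=E_v(o)+\sum_{f\in\mathcal S}\delta_{v,f}(x_f)+H(x),$$
where $H$ comes from the monomials with both guards in $\mathcal S$. In particular, $H$ does not depend on $v$, and we tabulate it in advance.

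Work modulo a suitable prime $p>\max(B^k,4U)$. The values $E_v(o)$ and $\delta_{v,f}(i)$ lie in $[-2U,2U]$, and they are $O(m)$ fixed affine functions of the guard bits of $v$. By Lemma 1(b), they can be computed in amortized time $O(m^{1+\eta})$. They also give the score of $v$ itself.

For each $\zeta\in\{1,\dots,2U+1\}$, consider the fixed polynomial
$$\Phi_\zeta(u)=\sum_x\zeta^{H(x)}\prod_{f\in\mathcal S}u_{f,x_f},$$
which has degree $k$ and at most $kB$ variables. Set $u_{f,i}=\zeta^{\delta_{v,f}(i)}$ if interval $i$ contains a value within $\varepsilon$ of $v(f)$, and $u_{f,i}=0$ otherwise. The powers come from a precomputed table. Then
$$\zeta^{E_v(o)+U}\,\Phi_\zeta(u)=\sum_{j=-U}^Un_j\,\zeta^{j+U},$$
where $n_j$ is the number of regions of score $j$ that meet the neighbourhood of $v$.

Theorem 7 computes these $2U+1$ values in amortized time $O(UB^{e(k)})$. Interpolation is a fixed linear map, so it takes amortized time $O(U^{1+\eta})$. It recovers every $n_j$ exactly, because $n_j\le B^k<p$. The set of attainable scores decides local sensitivity. □

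In both corollaries, standard batching by matrix multiplication has exponent $(h+1)/2$ or $(k+1)/2$ in place of $e(h)$ or $e(k)$.

## 7 CONCLUSION

Unrelated evaluations of an arbitrary bilinear map can share most of their multiplications. Tensor rank is therefore polynomially far from additive for almost every tensor, and a fixed tree ensemble can be analysed on a stream faster than standard batching allows.

The results are asymptotic. The blocks in Theorem 7 are polynomial in size but far too large for a practical monitor, and we do not improve the cost of a single query. Our method also gives no gain in even degree. Three questions remain open:

- Can cubic polynomials be evaluated with $m^{3/2+\eta}$ operations per point?
- Can quartic polynomials be evaluated with $m^{2-\delta}$ operations per point, for some $\delta>0$?
- Can $\sqrt2$ in Corollary 6(c) be replaced by $1$?

## REFERENCES

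Josh Alman and Virginia Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Josh Alman, Baitian Li, Neha Pant, Kevin Pratt, and Ryan Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

Anonymous. Local sensitivity in decision tree ensembles with applications to explainability and monitoring. Submission to *ICLR*, 2027.

Per Austrin, Petteri Kaski, and Kaie Kubjas. Tensor network complexity of multilinear maps. *Theory of Computing*, 18, 2022.

Walter Baur and Volker Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

Enrico Carlini, Maria Virginia Catalisano, and Anthony V. Geramita. The solution to the Waring problem for monomials and the sum of coprime monomials. *Journal of Algebra*, 370:5–14, 2012.

Timothy M. Chan, Reina Itakura, Zhiyuan Ma, and Yuancheng Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.

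Don Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11:467–471, 1982.

Nick Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.

Pavel Hrubeš. A subquadratic upper bound on sum-of-squares composition formulas. In *CCC*, 2024.

Joseph Ja'Ja' and Jean Takche. On the validity of the direct sum conjecture. *SIAM Journal on Computing*, 15:1004–1020, 1986.

Kiran S. Kedlaya and Christopher Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40:1767–1802, 2011.

Grazia Lotti and Francesco Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

Michael Nüsken and Martin Ziegler. Fast multipoint evaluation of bivariate polynomials. In *ESA*, 2004.

Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10:434–455, 1981.

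Yaroslav Shitov. Counterexamples to Strassen's direct sum conjecture. *Acta Mathematica*, 222:363–379, 2019.

Volker Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.

Volker Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik*, 384:102–152, 1988.

Dietmar Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes*, 15:558–562, 1974.

Virginia Vassilevska Williams, Yinzhan Xu, Zixuan Xu, and Renfei Zhou. New bounds for matrix multiplication: from alpha to omega. In *SODA*, 2024.

David Woodruff and Sergey Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM Journal on Computing*, 37:1046–1056, 2007.

## A DEFERRED PROOF

**Theorem 5(iii).** There is a constant $C=C(K,\eta)$ such that, if $b\ge m^C$, then $\operatorname{rk}(T^{\oplus N})=O(N\,b\,m^{1/2+\eta})$ for some $N\le m^C$.

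*Proof.* Fix an integer $\Lambda\ge4$ with $12(\Lambda+1)\le(\Lambda/2)^{1+\eta}$. Let $k$ be the least positive integer with $(\Lambda/2)^{2k}\ge m$. Then $(\Lambda/2)^{2k}=O(m)$.

Suppose first that $|K|>\Lambda k$. Apply Lemma 4 with $s=t=k$ and $n=\Delta=\Lambda k$. The resulting check has
$$a=\binom{(\Lambda+2)k}{2k}\ge(\Lambda/2)^{2k}\ge m,\qquad N=\binom{2\Lambda k}{\Lambda k}\le4^{\Lambda k}\le m^{C_1},$$
where $C_1$ depends only on $\Lambda$. Moreover,
$$D(k)=\binom{(\Lambda+1)k}{k}\le\bigl(3(\Lambda+1)\bigr)^k,\qquad\frac{D(\Delta+k)}{D(\Delta)}=\prod_{j=1}^k\frac{2\Delta+j}{\Delta+j}\le2^k.$$
Since $k+1\le2^k$, it follows that
$$1\le c/N\le\bigl(12(\Lambda+1)\bigr)^k\le(\Lambda/2)^{(1+\eta)k}=O\bigl(m^{(1+\eta)/2}\bigr).$$

Put $\eta'=\eta/(4C_1)$, take the corresponding $\kappa\ge1$ from Lemma 1(b), and set $C=\kappa C_1$. Then $b\ge N^\kappa$. Since $a\ge m$, Lemma 2 uses a single group. Cutting the matrix product into blocks gives
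$$\operatorname{rk}(T^{\oplus N})\le2\operatorname{rk}\langle N,b,c\rangle\le2\Bigl\lceil\frac cN\Bigr\rceil\Bigl\lceil\frac b{N^\kappa}\Bigr\rceil\operatorname{rk}\langle N,N^\kappa,N\rangle=O\bigl(N\,b\,m^{1/2+3\eta/4}\bigr).$$

If $|K|\le\Lambda k$, pass to an extension field as in part (ii). This costs a further factor $O(\log^2(2k))=O(m^{\eta/4})$. □
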